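# Optimal Separations between Full and Sequential Interaction in Local Privacy via Secret Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users a locally differentially private protocol can save by querying a user more than once when the privacy parameter $\varepsilon$ is large. The known reduction from full to sequential interaction multiplies the number of users by $e^\varepsilon$, and existing separations do not say whether this factor is needed. We show that it is. We construct a binary testing problem that $O(\varepsilon\log\varepsilon)$ users solve by speaking at most twice each, whereas a sequential protocol needs $\Omega(e^\varepsilon/\varepsilon^2)$ users, even if its privacy parameter is $e^\varepsilon$. A search version gives the same gap with records of $\mathrm{poly}(\varepsilon)$ bits, and we match it with a simulation that applies to every fully interactive protocol. For goodness-of-fit testing, the optimal factor is instead $e^{\varepsilon/2}$. The construction also separates blackboard from sequential protocols exponentially under communication constraints.

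## 1 Introduction

In local differential privacy (LDP) [7, 15], users randomize their records before anyone else sees them. A *sequentially interactive* protocol chooses its questions adaptively but hears from each user once [5]. A *fully interactive* protocol may return to a user any number of times. Sequential protocols are easier to deploy, and many lower bounds cover only them, so it matters how much weaker they are.

Joseph, Mao, Neel and Roth [13] gave a general comparison. Call an $\varepsilon$-LDP protocol *$k$-compositional* if the privacy parameters of each user's messages sum to at most $k\varepsilon$. They showed that such a protocol with $n$ users has a sequential $3\varepsilon$-LDP simulation with $O(e^\varepsilon kn)$ users, and that the factor $k$ is tight up to logarithms. Joseph, Mao and Roth [14] then gave an exponential separation for $\varepsilon=O(1)$, using a protocol with very large $k$.

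These results leave two gaps when $\varepsilon$ is large:

- *Necessity of the exponential factor.* Neither separation applies to protocols with $k=1$. To our knowledge, it was open whether these can always be made sequential with $\mathrm{poly}(n,\varepsilon)$ users.
- *Scope of the simulation.* The reduction triples $\varepsilon$, and it gives no bound when $k$ is unbounded.

Large $\varepsilon$ is the relevant regime when messages are shuffled. There, $\varepsilon$ can be nearly the logarithm of the population size [9], so a factor $e^\varepsilon$ is comparable to the whole population.

We determine the optimal exponent in $\varepsilon$. Specifically:

- We prove that the factor $e^\varepsilon$ is necessary up to $\mathrm{poly}(\varepsilon)$, already for binary testing and for $1$-compositional protocols with two rounds (Theorem 3). The gap persists for a search problem with short records (Theorem 4), and under communication constraints (Corollary 5).
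- We simulate every fully interactive protocol on $d$-bit records with $O(e^\varepsilon n^5d)$ sequential users, at the same $\varepsilon$ and for any fixed error (Theorem 7). The bound depends on neither $k$ nor the number of rounds.
- When the null hypothesis is a single distribution, we show that the optimal factor is $e^{\varepsilon/2}$, and that a noninteractive protocol attains it (Theorem 8).

### 1.1 Related Work

**Interaction in LDP.** Kasiviswanathan et al. [15] separated noninteractive from sequential protocols. The closest works to ours are [13, 14]. The former also shows that noninteractive tests are optimal for a class of problems with convex hypotheses; our hypotheses are not convex. Duchi and Rogers [6] proved lower bounds for interactive protocols at all privacy levels, for estimation problems where noninteractive protocols match them.

**Communication constraints.** Blackboard and sequential protocols are both standard models for inference with $b$ bits per sample [1, 4]. Steinhardt, Valiant and Wager [19] simulate bounded communication by statistical queries whose tolerance is exponentially small in $b$. For fixed inputs, the power of additional rounds is classical [16]. With i.i.d. records there is an extra obstacle, because a fresh user can stand in for an earlier one.

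**Techniques.** Our construction combines additive secret sharing with the index problem from communication complexity. Theorem 4 uses a version of the level-one inequality [17]. The upper bounds build on three known ideas:

- isolating one user through the product structure of transcripts [4, 12];
- compressing a private message to an index in a public list [3, 10, 18];
- turning distinguishing queries into a surrogate distribution by multiplicative weights [8, 11].

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and $(a)_+=\max\{a,0\}$. For a distribution $P$, a function $f$ and a channel $W$, the mean of $f$ is $\langle P,f\rangle$ and the output law of $W$ is $WP$. Total variation distance and KL divergence (in nats) are denoted by $\mathrm{TV}$ and $\mathrm{KL}$.

## 2 Preliminaries

### 2.1 Interactive Locally Private Protocols

Users hold i.i.d. records from an unknown distribution $P$ on a finite set $\mathcal X$, with $|\mathcal X|\ge2$. A protocol is a finite tree. At each internal node, either a public coin is tossed, or a designated user passes her record through a designated channel and publishes the result. The leaf $\pi$ that is reached is the *transcript*, and $\Pi_P$ denotes its law. Grouping factors by speaker gives

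$$\Pr(\pi\mid x_1,\dots,x_n)=w(\pi)\prod_{i=1}^n g_i(\pi,x_i),\tag{1}$$

where $w$ accounts for the coins.

**Definition (LDP).** A protocol is $\varepsilon$-LDP if changing one record changes the probability of each transcript by a factor of at most $e^\varepsilon$. It is *sequential* if every user speaks at most once. It is *noninteractive* if, in addition, the channels depend only on the public coins.

We discard transcripts that are impossible on every input. For the others, $\varepsilon$-LDP means

$$0<g_i(\pi,x)\le e^\varepsilon g_i(\pi,x')\qquad\text{for all }i,x,x'.\tag{2}$$

In particular, a sequential protocol applies an adaptively chosen $\varepsilon$-LDP channel to each fresh record.

A *problem* consists of a family of distributions and a set of valid answers for each of them. A protocol *solves* the problem if, for every distribution in the family, the answer computed from the transcript is valid with probability at least $2/3$.

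### 2.2 Simulation by Rejection Sampling

The reduction of [13] replaces a returning user with a fresh one. The fresh user is accepted with probability proportional to the likelihood that she would have sent the earlier messages. By (2), this takes $O(e^\varepsilon)$ trials in expectation.

This waiting time is not itself a lower bound. A sequential protocol can keep many conversations open and let each fresh user continue whichever one fits her record. By the birthday effect, a match may then appear after about $e^{\varepsilon/2}$ users. To force the full factor $e^\varepsilon$, we make every useful conversation require many matches.

## 3 Proposed Construction: Shared Parity Problem

### 3.1 Problem Formulation

Fix integers $r,K\ge2$. An instance is a tuple $Z=(Z_1,\dots,Z_r)$ of arrays $Z_i:[K]^r\to\mathbb F_2$. A *label* is a pair $(i,a)\in[r]\times[K]$, and $i$ is its *type*. The *slice* $Z_{i,a}$ is the restriction of $Z_i$ to $\{u:u_i=a\}$. Let $P_Z$ be uniform on the $rK$ records $(i,a,Z_{i,a})$.

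**Definition (Shared Parity).** Given records from $P_Z$, where $Z_1+\dots+Z_r$ is promised to be a constant $\theta\in\mathbb F_2$, output $\theta$.

Thus each $u\in[K]^r$ indexes a secret sharing of $\theta$ among the labels $(1,u_1),\dots,(r,u_r)$. For $r=2$, each user holds a row of one binary matrix or a column of another. The task is to decide whether the matrices are equal or complementary.

### 3.2 Two-Round Protocol

Let $n=\lceil r\ln(10r)\rceil$ and $\gamma=1/(10r)$.

1. Each user reports her label with probability $1-\gamma$, and a uniformly random label otherwise.
2. If some type was never reported, output a fair coin. Otherwise, for each $i$, select the first user who reported type $i$, and call her report $(i,u_i)$.
3. The user selected for type $i$ takes the bit $Z_i(u)$ if her true label is $(i,u_i)$, and a fair coin otherwise. She flips it with probability $\gamma$ and publishes it.
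4. Output the sum of the $r$ published bits.

**Proposition 1.** *If $100r^3K\le e^\varepsilon$, this protocol is $\varepsilon$-LDP and $1$-compositional. With probability at least $7/10$, it selects a tuple $u$ and outputs $\sum_iZ_i(u)$.*

The proof is in Appendix B.

### 3.3 Lower Bound for Sequential Protocols

We allow the sequential protocol its own privacy parameter $\varepsilon'$, which may be much larger than $\varepsilon$.

**Lemma 2 (Divergence bound).** *Fix a sequential $\varepsilon'$-LDP protocol with $T$ users. Let $Q_\theta$ be its transcript law when $Z$ is uniform subject to $\sum_iZ_i\equiv\theta$. Let $Q_\star$ be its law when $Z$ is uniform and unconstrained. Then*

$$\mathrm{KL}(Q_\theta\|Q_\star)\le\varepsilon'K\Big(\frac{T}{rK}\Big)^r.$$

The proof is in Appendix C. It rests on two observations. First, a fresh user sees a random slice, which on average carries at most a $1/K$ fraction of the posterior divergence of its array. Second, conditioning on that array leaves the same problem with $r-1$ arrays. Each type therefore contributes a factor $T/(rK)$.

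**Theorem 3 (Separation for testing).** *Let $r\ge2$, $\varepsilon\ge\ln(200r^3)$, $\varepsilon'\ge1$ and $K=\lfloor e^\varepsilon/(100r^3)\rfloor$. Shared Parity is solved by a two-round, $1$-compositional, $\varepsilon$-LDP protocol with $\lceil r\ln(10r)\rceil$ users. Every sequential $\varepsilon'$-LDP protocol that solves it has*

$$T\ \ge\ \frac{e^\varepsilon}{200r^2}\,(\varepsilon'e^\varepsilon)^{-1/r}\tag{3}$$

*users.*

The proof is in Appendix D. Two choices of $r$ are of interest.

- For $r=2$, six users suffice with full interaction, against $\Omega(e^{\varepsilon/2}/\sqrt{\varepsilon'})$ sequential users.
- For $r=\lceil2\varepsilon\rceil$ and $\varepsilon\ge16$, it suffices to have $O(\varepsilon\log\varepsilon)$ users, against $\Omega(e^\varepsilon/\varepsilon^2)$ sequential users for every $\varepsilon'\le e^\varepsilon$.

Taking $\varepsilon'=3\varepsilon$ in the second case shows that the factor $e^\varepsilon$ in [13] is optimal up to $\mathrm{poly}(\varepsilon)$.

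### 3.4 Short Records

The records above have more than $K^{r-1}$ bits. We can shorten them by dropping the promise and generating each slice from a seed. Let $\{h_z\}$ be a family of functions $[K]^r\to\mathbb F_2$. An instance assigns a seed $z_{i,a}$ to each label, and we set $Z_i(u)=h_{z_{i,u_i}}(u)$.

**Definition (Parity Search).** Given records drawn uniformly from $\{(i,a,z_{i,a})\}$, output any $u\in[K]^r$ together with $\sum_iZ_i(u)$.

**Theorem 4 (Separation with short records).** *Take the parameters of Theorem 3. There is an explicit family $\{h_z\}$ for which Parity Search has records of $O(\varepsilon'r^2\varepsilon^2)$ bits and is solved by the protocol of Section 3.2. Every sequential $\varepsilon'$-LDP protocol that solves it satisfies (3).*

The proof is in Appendix E. For $\varepsilon'=\varepsilon$ and $r=\lceil2\varepsilon\rceil$, the records have $O(\varepsilon^5)$ bits, and a sequential protocol still needs $\Omega(e^\varepsilon/\varepsilon^2)$ users.

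**Extension to communication constraints.** Adding a little noise to a short message makes it locally private. Lemma 2 therefore also applies when communication is the only constraint.

**Corollary 5.** *For every integer $b\ge6$, there is a binary testing problem with the following properties. A fully interactive protocol solves it with $O(b\log b)$ users, each sending at most $b$ bits in total. Every sequential protocol that solves it needs at least $2^{b-4}$ users, even if each may send $2^b$ bits.*

The proof is in Appendix F.

## 4 Matching Upper Bounds

Fix any fully interactive $\varepsilon$-LDP protocol with $n$ users, where $\varepsilon\ge1$. Given a reference distribution $D$, we construct a single channel that detects whether $\Pi_P$ is far from $\Pi_D$. Define

$$L_{i,\pi}(x)=\frac{g_i(\pi,x)}{\langle D,g_i(\pi,\cdot)\rangle}.$$

**Definition (List channel).** Using public coins, draw $M$ independent pairs $(i_j,\pi_j)$ from $\mathrm{Unif}[n]\otimes\Pi_D$. Put $L_j=L_{i_j,\pi_j}$ and $S(x)=\frac1M\sum_jL_j(x)$. The list channel $W$ outputs $j\in[M]$ with probability

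$$W(j\mid x)=\begin{cases}L_j(x)/(4M)&\text{if }S(x)\le2,\\ 1/(4M)&\text{if }S(x)>2,\end{cases}$$

and outputs $\bot$ with the remaining probability.

**Lemma 6.** *For every list, $W$ is $\varepsilon$-LDP. For every $P$, there are nonnegative functions $U,V$ of the list such that $\mathrm{TV}(WP,WD)\ge(U-V)/4$ and*

$$\mathbb EU\ge\frac{\mathrm{TV}(\Pi_P,\Pi_D)}{n},\qquad\operatorname{Var}U\le\frac{\mathbb EU}{M},\qquad\mathbb EV\le\frac{6e^\varepsilon}{M}.$$

The proof is in Appendix G. The lemma reduces the protocol to a distribution on about $ne^\varepsilon$ symbols. Learning that distribution gives a general simulation with exponent $1$. Testing it gives a goodness-of-fit test with exponent $1/2$.

**Algorithm 1: Sequential simulation**

*Input:* the protocol, list size $M$, batch size $N$, and number of stages $J$.

1. Let $D_1$ be uniform on $\mathcal X$, and let $\eta=\sqrt{8\ln|\mathcal X|/J}$.
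2. For $t=1,\dots,J$:
   - Draw a list channel $W_t$ with reference $D_t$.
   - Apply $W_t$ to $N$ fresh users, and let $\hat q_t$ be the empirical law of their messages.
   - Set $A_t=\{y:\hat q_t(y)>(W_tD_t)(y)\}$ and $f_t(x)=W_t(A_t\mid x)$.
   - Set $D_{t+1}(x)\propto D_t(x)e^{\eta f_t(x)}$.
3. Choose $t\in[J]$ uniformly and return a sample from $\Pi_{D_t}$.

**Theorem 7 (Simulation with the optimal exponent).** *For every $\beta\in(0,1)$, there are $M,N,J$ for which Algorithm 1 is a sequential $\varepsilon$-LDP protocol with*

$$O\big(e^\varepsilon(n/\beta)^5\ln|\mathcal X|\big)$$

*users. For every $P$, its output law is within total variation distance $\beta$ of $\Pi_P$.*

The proof is in Appendix H. A simulation with $\beta=1/30$ turns success probability $7/10$ into at least $2/3$. Theorem 4 therefore rules out every bound of the form $e^{(1-c)\varepsilon}\,\mathrm{poly}(n,\varepsilon,\ln|\mathcal X|)$ with $c>0$.

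A *goodness-of-fit problem* asks whether $P$ equals a known distribution $P_0$ or belongs to a given family of alternatives.

**Theorem 8 (Optimal exponent for goodness of fit).**

1. *Let $\varepsilon\ge1$. If a fully interactive $\varepsilon$-LDP protocol with $n$ users solves a goodness-of-fit problem, then so does a noninteractive $\varepsilon$-LDP protocol with $O(n^{5/2}e^{\varepsilon/2})$ users.*
2. *For every $\varepsilon\ge\ln1600$, some goodness-of-fit problem is solved by a fully interactive $\varepsilon$-LDP protocol with $O(1)$ users, while every sequential $\varepsilon'$-LDP protocol with $\varepsilon'\ge1$ needs at least $e^{\varepsilon/2}/(80\sqrt{\varepsilon'})$ users.*

The proof is in Appendix I. The upper bound depends on neither the domain nor the family of alternatives.

## 5 Conclusion

Forbidding a protocol to return to its users costs a factor $e^\varepsilon$ in the worst case, up to a polynomial in $n$, $\varepsilon$ and the record length. For goodness of fit, the cost is $e^{\varepsilon/2}$, up to a polynomial in $n$ and $\varepsilon$. Both gaps appear as soon as a user may speak twice.

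**Limitations and Future Work.** We treat pure privacy and determine only the exponents in $\varepsilon$. The polynomial factors are not tight, and Algorithm 1 need not be computationally efficient. Our testing separations use exponentially long records, while the separation with short records is for a search problem. Whether binary testing admits an exponential gap with short records remains open.

## A Auxiliary Results

In both lower bounds, the data distribution is uniform on $rK$ records $(\ell,z_\ell)$, one for each label $\ell$. The contents $z_\ell$ are slices or seeds drawn from a prior.

We fix the public coins of the sequential protocol, since our bounds hold for each value and can then be averaged. We pad with empty messages so that there are exactly $T$ steps. We also give the true labels to the observer. Let $\tau_t=(\ell_s,y_s)_{s\le t}$ record the first $t$ labels and messages.

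**Lemma A.1 (Posterior structure).** *Under any prior, $\ell_{t+1}$ is uniform and independent of $(z,\tau_t)$. If the $z_\ell$ are independent under the prior, then:*

1. *They remain independent given $\tau_t$.*
2. *The posterior of $z_\ell$ changes only at steps with label $\ell$.*
3. *After $N_\ell$ such steps, its density with respect to the prior is at most $e^{\varepsilon'N_\ell}$.*

*Proof.* The first claim holds because each user draws a fresh uniform label. The likelihood of $\tau_t$ is

$$(rK)^{-t}\prod_{s\le t}R_s(y_s\mid\ell_s,z_{\ell_s}),$$

where the channel $R_s$ is determined by $\tau_{s-1}$. Grouping the factors by label proves (1) and (2). Each factor varies by a ratio of at most $e^{\varepsilon'}$ as $z_{\ell_s}$ varies, which proves (3). ∎

**Lemma A.2 (Superadditivity).** *If $\nu=\bigotimes_a\nu_a$ and $\mu$ has marginals $\mu_a$, then $\sum_a\mathrm{KL}(\mu_a\|\nu_a)\le\mathrm{KL}(\mu\|\nu)$.*

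*Proof.* We have $\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu\|\bigotimes_a\mu_a)+\sum_a\mathrm{KL}(\mu_a\|\nu_a)$. ∎

**Lemma A.3 (Level-one inequality).** *Let $p\ge2$ be even, and let $(\chi_u)$ be finitely many $p$-wise independent uniform signs. If $0\le f\le e^p$ and $\mathbb Ef=1$, then $\sum_u(\mathbb Ef\chi_u)^2\le e^2p$.*

*Proof.* Let $Y=\sum_uc_u\chi_u$ with $\sum_uc_u^2=1$. Its $p$-th moment is the same as for independent signs, so it is at most $(p-1)!!\le p^{p/2}$. Jensen's inequality gives

$$\mathbb EfY\le(\mathbb EfY^p)^{1/p}\le e\sqrt p.$$

Maximizing over $c$ proves the claim. ∎

**Lemma A.4 (Identity testing [2, 20]).** *For every known distribution $q_0$ on $m$ symbols and every $\alpha\in(0,1)$, there is a test that uses $O(\sqrt m/\alpha^2)$ i.i.d. samples from $q$ and distinguishes $q=q_0$ from $\mathrm{TV}(q,q_0)\ge\alpha$ with error probability at most $1/10$.*

## B Proof of Proposition 1

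Every first message has probability at least $\gamma/(rK)$ on every record. Every second message has probability at least $\gamma$. Hence a user's privacy parameters sum to at most

$$\ln(rK/\gamma)+\ln(1/\gamma)=\ln(100r^3K)\le\varepsilon.$$

The protocol can fail in three ways.

- *A type is missing.* The reports are independent uniform labels, so this has probability at most $re^{-n/r}\le1/10$.
- *A selected user randomized her report.* A report is uniform whether or not it was randomized. The randomization events are therefore independent of the reports, and this has probability at most $r\gamma=1/10$.
- *A bit is flipped.* This has probability at most $r\gamma=1/10$.

Outside these events, the output is $\sum_iZ_i(u)$. ∎

## C Proof of Lemma 2

**Step 1: A family of comparisons.** Take a nonempty set $I\subseteq[r]$, a target array $Y:[K]^r\to\mathbb F_2$, and fixed values for the arrays $Z_j$ with $j\notin I$. These determine two priors on $Z$.

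- Under $\mu$, the arrays $(Z_i)_{i\in I}$ are uniform subject to $\sum_{i\in I}Z_i=Y$.
- Under $\nu$, they are independent and uniform.

We also write $\mu,\nu$ for the resulting joint laws of $Z$ and $\tau_T$. Note that $\mu\ll\nu$. Let $\Delta_k(t)$ be the maximum of $\mathrm{KL}(\mu(\tau_t)\|\nu(\tau_t))$ over all such choices with $|I|=k$. We prove by induction on $k$ that

$$\Delta_k(t)\le\varepsilon'K\Big(\frac t{rK}\Big)^k\qquad(0\le t\le T).\tag{4}$$

The lemma follows by taking $I=[r]$ and $Y\equiv\theta$, and then discarding the labels.

**Step 2: Chain rule over users.** The next label is uniform and independent of the past under both laws. Therefore

$$\mathrm{KL}(\mu(\tau_t)\|\nu(\tau_t))=\frac1{rK}\sum_{s=0}^{t-1}\sum_{i\in I}\sum_{a\in[K]}\mathbb E_\mu\,\kappa_{s,i,a},\tag{5}$$

where $\kappa_{s,i,a}$ is the divergence between the two conditional laws of $y_{s+1}$ given $\tau_s$ and $\ell_{s+1}=(i,a)$. Types outside $I$ contribute nothing, because their records are the same fixed values under both laws.

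The two conditional laws are mixtures of rows of the same $\varepsilon'$-LDP channel. Their ratio is at most $e^{\varepsilon'}$, so $\kappa_{s,i,a}\le\varepsilon'$. For $k=1$, equation (5) gives $\Delta_1(t)\le\varepsilon't/r$, which is (4).

**Step 3: From slices to arrays.** Let $k\ge2$ and $i\in I$. By data processing,

$$\kappa_{s,i,a}\le\mathrm{KL}\big(\mu(Z_{i,a}\mid\tau_s)\,\|\,\nu(Z_{i,a}\mid\tau_s)\big).$$

The slices $(Z_{i,a})_{a\in[K]}$ partition the entries of $Z_i$. By Lemma A.1, they are independent under $\nu(\cdot\mid\tau_s)$. Lemma A.2 then gives

$$\sum_a\kappa_{s,i,a}\le\mathrm{KL}\big(\mu(Z_i\mid\tau_s)\,\|\,\nu(Z_i\mid\tau_s)\big).\tag{6}$$

**Step 4: Removing one array.** Apply the chain rule to the pair $(Z_i,\tau_s)$ in both orders:

$$\begin{aligned}
\mathbb E_\mu\,\mathrm{KL}\big(\mu(Z_i\mid\tau_s)\|\nu(Z_i\mid\tau_s)\big)
&\le\mathrm{KL}\big(\mu(Z_i,\tau_s)\|\nu(Z_i,\tau_s)\big)\\
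&=\mathrm{KL}\big(\mu(Z_i)\|\nu(Z_i)\big)+\mathbb E_\mu\,\mathrm{KL}\big(\mu(\tau_s\mid Z_i)\|\nu(\tau_s\mid Z_i)\big).
\end{aligned}$$

Since $k\ge2$, the array $Z_i$ is uniform under both priors, and the first term vanishes. Conditioning on $Z_i$ produces a pair of priors of the form in Step 1, with index set $I\setminus\{i\}$ and target $Y+Z_i$. The second term is thus at most $\Delta_{k-1}(s)$.

Combining this with (5), (6) and the induction hypothesis yields

$$\Delta_k(t)\le\frac k{rK}\sum_{s=0}^{t-1}\Delta_{k-1}(s)\le\frac{\varepsilon'K}{(rK)^k}\sum_{s=0}^{t-1}ks^{k-1}\le\varepsilon'K\Big(\frac t{rK}\Big)^k.\qquad∎$$

## D Proof of Theorem 3

Our parameters satisfy

$$K\ge2,\qquad rK\ge\frac{e^\varepsilon}{200r^2},\qquad K\le\frac{e^\varepsilon}{800}.\tag{7}$$

Proposition 1 gives the fully interactive protocol.

A sequential protocol that solves the problem has $\mathrm{TV}(Q_0,Q_1)\ge1/3$. On the other hand, the triangle inequality through $Q_\star$, Pinsker's inequality and Lemma 2 give

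$$\mathrm{TV}(Q_0,Q_1)\le\sqrt{2\varepsilon'K\big(T/(rK)\big)^r}.\tag{8}$$

Hence $T\ge rK(18\varepsilon'K)^{-1/r}$, and (7) implies (3). ∎

## E Proof of Theorem 4

**Step 1: The family.** Put $m=\lceil r\log_2K\rceil$ and $q=2\lceil m\varepsilon'/2\rceil$. Identify $[K]^r$ with a subset of $\mathbb F_{2^m}$. A seed $z$ is a polynomial of degree less than $q$ over this field, and $h_z(u)$ is the first bit of $z(u)$ in a fixed basis.

For a uniform seed, these bits are uniform and $q$-wise independent. A seed has $qm=O(\varepsilon'r^2\varepsilon^2)$ bits, and a label has $O(\varepsilon)$ bits. Proposition 1 does not use the promise, so it applies to Parity Search.

**Step 2: A potential function.** Draw the seeds independently and uniformly. We may assume $T\le rK$, since otherwise (3) follows from (7). For nonempty $I\subseteq[r]$, define

$$b_i^t(u)=\mathbb E\big[(-1)^{Z_i(u)}\mid\tau_t\big],\qquad\Phi_I(t)=\mathbb E\sum_{u\in[K]^r}\prod_{i\in I}b_i^t(u)^2.$$

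The bits $Z_1(u),\dots,Z_r(u)$ depend on distinct seeds. By Lemma A.1, the posterior bias of their sum is $\prod_ib_i^t(u)$. The success probability is therefore at most

$$\frac12+\frac12\,\mathbb E\max_u\Big|\prod_ib_i^T(u)\Big|\le\frac12+\frac12\sqrt{\Phi_{[r]}(T)}.\tag{9}$$

**Step 3: One type.** Fix $t\le T$ and a label $(i,a)$. Let $N$ count the occurrences of this label in $\tau_t$. It is binomial with mean $\lambda=t/(rK)\le1$. Put $B=\sum_{u:u_i=a}b_i^t(u)^2$.

- If $N=0$, then $B=0$.
- If $1\le N\le m$, take $p=2\lceil N\varepsilon'/2\rceil$. Then $p\le q$ and $p\le3N\varepsilon'$. The posterior density of $z_{i,a}$ is at most $e^p$ by Lemma A.1, so Lemma A.3 gives $B\le e^2p\le23N\varepsilon'$.
- If $N>m$, use $B\le K^{r-1}\le2^m$. This event has probability at most $\lambda^{m+1}/(m+1)!\le\lambda2^{-m}$.

Thus $\mathbb EB\le24\varepsilon'\lambda$. Summing over $a$ gives

$$\Phi_{\{i\}}(t)\le24\varepsilon'K\,\frac t{rK}.$$

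**Step 4: Several types.** Let $|I|\ge2$. A step with label $(i,a)$ changes only the biases $b_i(u)$ with $u_i=a$, and their squares stay in $[0,1]$. If $i\notin I$, the sum inside $\Phi_I$ is unchanged. If $i\in I$, it increases by at most

$$\sum_{u:u_i=a}\ \prod_{j\in I\setminus\{i\}}b_j^t(u)^2.$$

Averaging over the uniform label gives

$$\Phi_I(t+1)-\Phi_I(t)\le\frac1{rK}\sum_{i\in I}\Phi_{I\setminus\{i\}}(t).$$

Since $\Phi_I(0)=0$ and $\sum_{s<t}ks^{k-1}\le t^k$, induction on $|I|$ yields

$$\Phi_I(t)\le24\varepsilon'K\Big(\frac t{rK}\Big)^{|I|}.$$

By (9), success probability $2/3$ requires $24\varepsilon'K(T/(rK))^r\ge1/9$. Hence $T\ge rK(216\varepsilon'K)^{-1/r}$, and (7) implies (3). ∎

## F Proof of Corollary 5

Use Shared Parity with $r=2b$ and $K=\lfloor2^{b-1}/r\rfloor$. Then $2\le K\le2^b/24$ and $2^{b-2}\le rK\le2^{b-1}$. Run the protocol of Section 3.2 with $\gamma=0$. It uses $O(b\log b)$ users, each sending a label of $b-1$ bits and at most one further bit.

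Now take a successful sequential protocol with $T$ users and messages in $\{0,1\}^s$, where $s=2^b$. We may assume $T\le rK$. Replace each message by a uniform string with probability $1/(12rK)$, extending the protocol arbitrarily to histories that were previously impossible. The new protocol is $\varepsilon'$-LDP with

$$\varepsilon'=\ln(12rK\,2^s)\le2^{b+1}.$$

Each transcript law changes by at most $1/12$ in total variation, so the new protocol has $\mathrm{TV}(Q_0,Q_1)\ge1/6$. Inequality (8) holds for all $r,K\ge2$ and gives $T\ge rK(72\varepsilon'K)^{-1/r}$. Since $72\varepsilon'K\le6\cdot2^{2b}\le4^r$, we obtain $T\ge rK/4\ge2^{b-4}$. ∎

## G Proof of Lemma 6

**Step 1: Privacy.** By (2) and $\langle D,L_j\rangle=1$,

$$\min_xL_j(x)\le1\le\max_xL_j(x)\le e^\varepsilon\min_xL_j(x).\tag{10}$$

In both cases of the definition, $4M\,W(j\mid x)$ lies between $\min L_j$ and $\max L_j$. It therefore varies by a factor of at most $e^\varepsilon$. Also, $W(\bot\mid x)\in[1/2,1]$ and $2\le e^\varepsilon$. Hence $W$ is a valid $\varepsilon$-LDP channel.

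**Step 2: Signal.** Put $a_{i,\pi}=\langle P,L_{i,\pi}\rangle$. By (1), $\Pi_P(\pi)=\Pi_D(\pi)\prod_ia_{i,\pi}$. For nonnegative numbers $a_i$,

$$\Big(1-\prod_ia_i\Big)_+\le1-\prod_i\min\{a_i,1\}\le\sum_i(1-a_i)_+.$$

Taking expectations under $\Pi_D$ gives

$$\mathrm{TV}(\Pi_P,\Pi_D)\le\sum_{i=1}^n\mathbb E_{\pi\sim\Pi_D}(1-a_{i,\pi})_+.$$

Define $U=\frac1M\sum_j(1-\langle P,L_j\rangle)_+$. The last display shows $\mathbb EU\ge\mathrm{TV}(\Pi_P,\Pi_D)/n$. The summands are i.i.d. in $[0,1]$, so $\operatorname{Var}U\le\mathbb EU/M$.

**Step 3: Truncation error.** Fix $i$ and $x$. The function $\pi\mapsto\Pi_D(\pi)L_{i,\pi}(x)$ is the transcript law when user $i$ holds $x$ and the other users draw from $D$. Thus $\mathbb EL_j(x)=1$. Since $L_j\le e^\varepsilon$ by (10), we get $\mathbb E(S(x)-1)^2\le e^\varepsilon/M$.

Define $V=\langle P+D,(1+S)\mathbf 1_{\{S>2\}}\rangle$. For $S>2$ we have $1+S\le3(S-1)^2$, and hence $\mathbb EV\le6e^\varepsilon/M$.

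**Step 4: Combining the bounds.** For every $x$,

$$\sum_{j=1}^M\Big|W(j\mid x)-\frac{L_j(x)}{4M}\Big|\le\frac{1+S(x)}4\,\mathbf 1_{\{S(x)>2\}}.$$

With $A=\{j:\langle P,L_j\rangle<1\}$, it follows that

$$\mathrm{TV}(WP,WD)\ge(WD)(A)-(WP)(A)\ge\sum_{j\in A}\frac{1-\langle P,L_j\rangle}{4M}-\frac V4=\frac{U-V}4.\qquad∎$$

## H Proof of Theorem 7

Each user applies one list channel, so the algorithm is sequential and $\varepsilon$-LDP.

Condition on the history before stage $t$. Lemma 6 gives

$$\mathrm{TV}(\Pi_P,\Pi_{D_t})\le4n\,\mathbb E\,\mathrm{TV}(W_tP,W_tD_t)+\frac{6ne^\varepsilon}M.\tag{11}$$

Let $\xi_t=\mathrm{TV}(\hat q_t,W_tP)$. By the choice of $A_t$,

$$\langle P-D_t,f_t\rangle\ge\mathrm{TV}(\hat q_t,W_tD_t)-\xi_t\ge\mathrm{TV}(W_tP,W_tD_t)-2\xi_t.\tag{12}$$

Given $W_t$, the $N$ messages are i.i.d. on $M+1$ symbols, so

$$2\,\mathbb E[\xi_t\mid W_t]\le\sum_y\sqrt{(W_tP)(y)/N}\le\sqrt{(M+1)/N}.\tag{13}$$

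Since $f_t$ takes values in $[0,1]$, Hoeffding's lemma gives, on every run,

$$\eta\sum_t\langle P,f_t\rangle-\ln|\mathcal X|\le\ln\big\langle D_1,e^{\eta\sum_tf_t}\big\rangle=\sum_t\ln\langle D_t,e^{\eta f_t}\rangle\le\eta\sum_t\langle D_t,f_t\rangle+\frac{J\eta^2}8.$$

With our choice of $\eta$, this implies

$$\frac1J\sum_t\langle P-D_t,f_t\rangle\le\sqrt{\frac{\ln|\mathcal X|}{2J}}.\tag{14}$$

The output law is $\frac1J\sum_t\mathbb E\,\Pi_{D_t}$. By convexity and (11)–(14), its distance from $\Pi_P$ is at most

$$4n\sqrt{\frac{\ln|\mathcal X|}{2J}}+4n\sqrt{\frac{M+1}N}+\frac{6ne^\varepsilon}M.$$

Choose

$$M=\Big\lceil\frac{18ne^\varepsilon}\beta\Big\rceil,\qquad N=\Big\lceil\frac{144n^2(M+1)}{\beta^2}\Big\rceil,\qquad J=\Big\lceil\frac{72n^2\ln|\mathcal X|}{\beta^2}\Big\rceil.$$

Each term is then at most $\beta/3$, and the number of users is $NJ=O(e^\varepsilon(n/\beta)^5\ln|\mathcal X|)$. ∎

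## I Proof of Theorem 8

**Upper bound.** Every alternative $P$ satisfies $\mathrm{TV}(\Pi_P,\Pi_{P_0})\ge1/3$. Draw one list channel $W$ with reference $P_0$ and $M=\lceil720ne^\varepsilon\rceil$.

Fix an alternative $P$. Lemma 6 gives $\mathbb EU\ge1/(3n)$ and $\mathbb EV\le1/(120n)$. By the inequalities of Chebyshev and Markov,

$$\Pr\Big(U<\frac1{6n}\Big)\le\frac4{M\,\mathbb EU}\le\frac1{60},\qquad\Pr\Big(V>\frac1{12n}\Big)\le\frac1{10}.$$

Outside these events, $\mathrm{TV}(WP,WP_0)\ge1/(48n)$.

Let every user apply $W$. Run the test of Lemma A.4 on the messages, with the known null $WP_0$ and $\alpha=1/(48n)$. This protocol is noninteractive and $\varepsilon$-LDP, and it uses $O(n^2\sqrt M)=O(n^{5/2}e^{\varepsilon/2})$ users. Its error probability is at most $1/10$ under $P_0$, and at most $1/60+1/10+1/10<1/3$ under each alternative.

**Lower bound.** Take $r=2$ and $K=\lfloor e^\varepsilon/800\rfloor$. Let $P_0$ be uniform on all records in $[2]\times[K]\times\mathbb F_2^K$. The alternatives are the distributions $P_Z$ with $Z_1+Z_2\equiv0$.

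Under an alternative, the protocol of Section 3.2 outputs $0$ with probability at least $7/10$. Under $P_0$, the slices are independent, uniform, and independent of the reports, so the output is a fair coin. A constant number of repetitions with fresh users solves the problem.

Now consider a sequential $\varepsilon'$-LDP protocol with $T$ users, and put $\Delta=\varepsilon'T^2/(4K)$. Lemma 2 and Pinsker's inequality give $\mathrm{TV}(Q_0,Q_\star)\le\sqrt{\Delta/2}$.

Draw $Z$ uniformly without constraint and then draw $T$ records from $P_Z$. The labels have the same law as under $P_0$. Conditional on distinct labels, the slices are independent and uniform in both experiments. Hence

$$\mathrm{TV}(Q_\star,\Pi_{P_0})\le\binom T2\frac1{2K}\le\Delta.$$

Since $Q_0$ is a mixture of transcript laws of alternatives, success requires $\sqrt{\Delta/2}+\Delta\ge1/3$. This forces $\Delta\ge1/16$. Using $K\ge e^\varepsilon/1600$, we conclude that

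$$T\ge\sqrt{\frac K{4\varepsilon'}}\ge\frac{e^{\varepsilon/2}}{80\sqrt{\varepsilon'}}.\qquad∎$$
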